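# RATES OF CONVERGENCE FOR THE SET COMPOUND ESTIMATION IN A FAMILY OF RETRACTED DISTRIBUTIONS WITH UNKNOWN PARENT DENSITY

Claude

*Autonomous unpublished manuscript*

## Summary

Nogami (1982) treated the set compound estimation of $\theta$ when a known density $f$ is retracted to $[\theta,\theta+1)$. We ask whether $f$ has to be known. Let $f$ be any measurable function between two fixed positive constants, and let $\theta$ range over an interval of length $L$. With one observation per component, no procedure ignorant of $f$ makes the modified regret tend to zero uniformly. With two observations and $L>1$, the minimax regret is of order $n^{-1/2}$, against $n^{-2/3}$ for known $f$. With three or more observations, or with two and $L\le1$, the order is $n^{-2/3}$ whether or not $f$ is known. All orders are determined up to logarithmic factors.

## 0. Introduction

Fix $m>1$, $L>0$ and an integer $k\ge1$. Let $\Omega=[0,L]$, and let $\mathcal F$ be the class of Borel functions $f:\mathbb R\to[1/m,1]$, which we call parents. For $f\in\mathcal F$ and $\theta\in\Omega$, let $P_\theta$ have the density

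$$q(\theta)f1_{[\theta,\theta+1)},\qquad q(\theta)=\Big(\int_\theta^{\theta+1}f\Big)^{-1}\in[1,m].$$

We observe independent vectors $X_1,\dots,X_n$, where $X_j$ is a sample of size $k$ from $P_{\theta_j}$. Let $G_n$ be the empiric distribution of $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$, and let $R_f(G)$ be the component Bayes risk versus $G$ under squared-error loss. The modified regret of a procedure $\mathbf t=(t_1,\dots,t_n)$ is

$$D(f,\boldsymbol\theta,\mathbf t)=n^{-1}\sum_{j=1}^n\mathrm E(t_j-\theta_j)^2-R_f(G_n).$$

Thus the standard of comparison knows both $f$ and $G_n$, and uses all $k$ observations. Procedures may be randomized; averaging out the randomization never increases $D$. The minimax regrets for unknown and for known $f$ are

$$\mathcal D_n=\inf_{\mathbf t}\sup_{f\in\mathcal F}\sup_{\boldsymbol\theta\in\Omega^n}D(f,\boldsymbol\theta,\mathbf t),\qquad \mathcal D_n(f)=\inf_{\mathbf t}\sup_{\boldsymbol\theta\in\Omega^n}D(f,\boldsymbol\theta,\mathbf t).$$

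For $k=1$, Fox [4] solved the empirical Bayes problem with $f\equiv1$. Nogami obtained the rate $O(n^{-1/3})$ for a one-stage procedure [9]. For $1/f$ Lipschitz, she obtained $O((n^{-1}\log n)^{1/4})$ for a procedure which is Bayes versus an estimate of $G_n$ [10]. The parent is known in these papers, and the estimate in [10] is formed by dividing a density estimate by $f$. Yet a population seen only through windows of unknown position will seldom have a known density.

The neighbouring literature does not cover this situation. Efron and Petrosian [3] estimate a parent from doubly truncated data, but their windows are observed. Johns [7] and Ignatiadis, Saha, Sun and Muralidharan [6] use replicates to dispense with a known likelihood. They estimate the mean of the component distribution, which our $\theta$ is not, and their standards are built from Bayes rules for $k-1$ observations. Identification from two replicates is classical for additive errors (Kotlarski [8]). Hu and Sasaki [5] obtained it for nonadditive errors under restrictions on the supports, and theirs is the closest precedent we know for the Proposition in Section 3. We know of no earlier regret bound for retracted distributions with unknown parent.

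We prove the following bounds for all large $n$.

| Case | Lower bound for $\mathcal D_n$ | Upper bound for $\mathcal D_n$ |
|---|---|---|
| $k=1$ | $c$ | $1/4$ (trivial) |
| $k=2$, $L>1$ | $cn^{-1/2}$ | $Cn^{-1/2}(\log n)^{9/2}$ |
| $k=2$, $L\le1$; or $k\ge3$ | $c(n\log n)^{-2/3}$ | $Cn^{-2/3}(\log n)^3$ |

The bounds in the last line also hold for $\mathcal D_n(f)$, for every $k\ge2$, every $L$ and every $f\in\mathcal F$. So when $L>1$, ignorance of the parent prevents convergence with one observation, changes the exponent with two, and leaves the exponent unchanged with three. No smoothness of $f$ is assumed.

Section 1 bounds the regret of a procedure which is Bayes versus a fitted model. Section 2 (Theorem 2.1) obtains the exponent $2/3$ from a Hellinger inequality between models with different parents. Section 3 (Theorem 3.1) obtains the exponent $1/2$ for two observations from a variational formula which does not involve $f$. Section 4 (Theorems 4.1–4.3) gives the lower bounds.

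*Notational conventions*

Positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O$, depend only on $k,L,m$. We assume that $n$ is large. We write $P\phi$ for $\int\phi\,dP$, $|A|$ for Lebesgue measure, and $(\phi\otimes\psi)(x_1,x_2)=\phi(x_1)\psi(x_2)$. For nonnegative functions, $H^2(p,\tilde p)=\int(\sqrt p-\sqrt{\tilde p})^2$.

For $x\in\mathbb R^k$ put $u=\max x_i-1$ and $v=\min x_i$. For $k\ge2$ this map carries Lebesgue measure to

$$k(k-1)(1-v+u)^{k-2}\,du\,dv,\qquad v-u\le1. \tag{1}$$

For $f\in\mathcal F$ and a finite measure $Q$ on $\Omega$, let $P_{f,Q}$ have the density

$$p_{f,Q}(x)=f(x_1)\cdots f(x_k)\,Q(u,v],$$

where $Q(u,v]=0$ if $u\ge v$. We call $(f,Q)$ a *model* if $p_{f,Q}$ has integral one. Equivalently, $dQ=q^kdG$ for a probability measure $G$, and then $P_{f,Q}=\int P_\theta^k\,dG$ and $Q(\Omega)\le m^k$. The *true model* has $G=G_n$. Subscripts are dropped when clear, and a tilde marks the objects belonging to a second pair $(\tilde f,\tilde Q)$.

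The Bayes estimate $\delta_Q(x)$ is the mean of $Q$ restricted to $(u,v]$. We take it to be the midpoint if $Q(u,v]=0$. By Fubini's theorem,

$$(\delta_Q-u)Q(u,v]=\int_u^vQ(t,v]\,dt,\qquad (v-\delta_Q)Q(u,v]=\int_u^vQ(u,t]\,dt. \tag{2}$$

Finally, put

$$K=(Q+\tilde Q)(u,v],\qquad \Lambda(Q,\tilde Q)=\int_{\mathbb R^k}K\,(\delta_Q-\delta_{\tilde Q})^2dx .$$

For any two models, $\Lambda\le C$.

## 1. A bound of the modified regret for a fitted model

We use Bernstein's inequality in this form: a sum $Y$ of independent $[0,\beta]$-valued variables with $\operatorname{Var}Y\le\sigma^2$ satisfies

$$\Pr(|Y-\mathrm EY|\ge t)\le2\exp\{-t^2/(2\sigma^2+2\beta t/3)\}.$$

LEMMA 1.1. *If $y=rz$ and $y'=r'z'$, with $r,r'\in[0,1]$ and $z,z'\ge0$, then $(z\vee z')|r-r'|\le|y-y'|+|z-z'|$.*

PROOF. Use $z(r-r')=y-y'+r'(z'-z)$ and symmetry. ∎

Give the components independent labels $\lambda_j$, uniform on $\{1,2,3\}$ and independent of the data, and put

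$$\hat P_i\phi=\frac3n\sum_{j:\lambda_j=i}\phi(X_j).$$

LEMMA 1.2. *If $P$ belongs to the true model, then for every Borel set $A$ and $y>0$,*

$$\Pr\Big(\big|\hat P_1(A)^{1/2}-P(A)^{1/2}\big|\ge y\Big)\le2e^{-ny^2/8}.$$

PROOF. The variable $Y=n\hat P_1(A)/3$ is a sum of independent indicators, with mean $\nu=nP(A)/3$. Put $z=y\sqrt{n/3}$. The event implies $|Y-\nu|\ge t$, where $t=z(z\vee\sqrt\nu)$. Both $\nu$ and $t$ are at most $t^2/z^2$, so Bernstein's inequality gives the bound $2e^{-3z^2/8}$. ∎

A *fit* is a measurable rule which assigns a model $(\hat f,\hat Q)$ to $(\hat P_1,\hat P_2)$. Its procedure uses $t_j=\delta_{\hat Q}(X_j)$ when $\lambda_j=3$. The other components are treated by permuting the labels cyclically.

Each fit below is specified by finitely many strict inequalities, continuous in $p_{f,Q}\in L^1$. A model satisfying them is called *acceptable*. We fix a sequence of models whose densities are $L^1$-dense among all model densities. The fit is the first acceptable member of the sequence, or the first member if none is acceptable. Thus the fitted model is acceptable whenever the true one is. When $f$ is known, we do the same using only models with that parent.

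THEOREM 1.1. *If $(f,Q)$ is the true model, the procedure of any fit satisfies*

$$|D(f,\boldsymbol\theta,\mathbf t)|\le6\,\mathrm E\Lambda(Q,\hat Q)+C/n .$$

PROOF. Let $p_j$ be the density of $X_j$, so that $p=n^{-1}\sum p_j$. We have $R_f(G_n)=n^{-1}\sum\mathrm E(\delta_Q(X_j)-\theta_j)^2$, and the three labels contribute equally to $D$. Conditioning on all labels and on the observations labelled 1 or 2 gives

$$D=3\,\mathrm E\int(d^2p^*+2dZ)\,dx,$$

where

$$d=\delta_{\hat Q}-\delta_Q,\qquad p^*=n^{-1}\sum_{\lambda_j=3}p_j\le p,\qquad Z=n^{-1}\sum_{\lambda_j=3}(\delta_Q-\theta_j)p_j .$$

The definition of $\delta_Q$ gives $\mathrm EZ(x)=0$. Hence $\mathrm EZ^2\le n^{-2}\sum p_j^2\le m^kp/n$. The integrand vanishes off $\{p>0\}\subset[0,L+1]^k$, and on that set its absolute value is at most $2d^2p+Z^2/p$. Since $p\le K$, the result follows. ∎

## 2. A procedure with a rate $O(n^{-2/3}(\log n)^3)$

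In this section $k\ge2$. The first lemma bounds the distance between two Bayes rules by the Hellinger distance, even when the parents differ.

LEMMA 2.1. *Let $f,\tilde f\in\mathcal F$, and let $Q,\tilde Q$ be measures on $\Omega$ of mass at most $m^k$. Suppose that (A) $k\ge3$, or (B) $k=2$ and $L\le1$, or (C) $f=\tilde f$. Then*

$$\Lambda(Q,\tilde Q)\lesssim H^2(p,\tilde p)\log n+n^{-2}.$$

PROOF. Put $e=\sqrt p-\sqrt{\tilde p}$ and $\rho=\tilde f/f$. For $y\in\mathbb R^{k-1}$ put $\Pi(y)=\prod f(y_i)$. By symmetry it suffices to integrate over the points $x=(v,y)$ with $v\le\min y_i$. There $u$ depends only on $y$, and for $u<t\le v$,

$$\frac{p(t,y)}{f(t)}=\Pi(y)Q(u,t],\qquad \frac{\tilde p(t,y)}{f(t)}=\rho(t)\tilde\Pi(y)\tilde Q(u,t].$$

These two quantities differ by at most $C\sqrt K\,|e(t,y)|$. Apply Lemma 1.1 to the second identity in (2), with $z=\Pi(y)Q(u,v]$ and $z'=\rho(v)\tilde\Pi(y)\tilde Q(u,v]$. Since $z\vee z'\gtrsim K$,

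$$K|\delta_Q-\delta_{\tilde Q}|\lesssim\sqrt K\Big(|e(v,y)|+\int_u^v|e(t,y)|\,dt\Big)+\int_u^v|\rho(t)-\rho(v)|\,\tilde Q(u,t]\,dt .$$

The last term equals $\int_{(u,v]}\Gamma(\theta,v)\,d\tilde Q(\theta)$, where $\Gamma(\theta,v)=\int_\theta^v|\rho(t)-\rho(v)|\,dt$. By the Schwarz inequality,

$$K(\delta_Q-\delta_{\tilde Q})^2\lesssim e(v,y)^2+\int e(t,y)^2dt+\int_{(u,v]}\Gamma(\theta,v)^2d\tilde Q(\theta). \tag{3}$$

Over $[0,L+1]^k$, the first two terms integrate to $O(H^2)$. In case (C) the third vanishes, and we are done.

In the other cases, splitting $\Gamma$ at $t=\theta+1/n$ and using the Schwarz inequality gives

$$\Gamma(\theta,s)^2\lesssim n^{-2}+(\log n)\int_\theta^s(t-\theta)(\rho(t)-\rho(s))^2dt .$$

For given $\theta$ and $v$, the vectors $y$ contributing to the last term of (3) have volume $(\theta+1-v)^{k-1}$. So it is enough to prove $W\lesssim H^2$, where

$$W=\int d\tilde Q(\theta)\iint_{\theta<t<s<\theta+1}(t-\theta)(\theta+1-s)^{k-2}(\rho(t)-\rho(s))^2dt\,ds .$$

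The factor $(t-\theta)(\theta+1-s)^{k-2}$ is the volume of the set of $z\in[\theta,\theta+1)^{k-1}$ satisfying

$$z_1<t<s<z_2,\dots,z_{k-1}. \tag{4}$$

Hence $W$ is the integral of $(\rho(t)-\rho(s))^2\tilde Q(U)$ over (4), where $U$ is the set of $\theta\in\Omega$ whose window contains $s$ and every $z_i$.

In case (A), the points $(t,z)$ and $(s,z)$ have the same minimum and the same maximum, so they determine the same set $U$. Therefore

$$\frac{e(t,z)}{\sqrt{f(t)}}-\frac{e(s,z)}{\sqrt{f(s)}}=\big(\sqrt{\rho(s)}-\sqrt{\rho(t)}\big)\big(\tilde\Pi(z)\tilde Q(U)\big)^{1/2}. \tag{5}$$

The integrand of $W$ is thus at most $C\{e(t,z)^2+e(s,z)^2\}$, with $s,t\in[0,L+1]$. This gives $W\lesssim H^2$.

In case (B), first take the part of $\Lambda$ where $v<1$. Then only $s<1$ occurs in $W$. Both $(t,z_1)$ and $(s,z_1)$ determine $U=\Omega\cap(-\infty,z_1]$, so (5) again applies. The reflection $x_i\mapsto L+1-x_i$, $\theta\mapsto L-\theta$ preserves the hypotheses. Since $L\le1$, it maps $\{v\ge1\}$ into $\{v<1\}$ up to a null set, which disposes of the remaining part. ∎

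Because $f$ may oscillate arbitrarily, we cannot hope to estimate $p$ itself in Hellinger distance. However, $\Lambda$ does not involve the parents, so we may replace them by local averages before applying Lemma 2.1. Put $N=\lceil n^{1/3}\rceil$ for the rest of this section.

LEMMA 2.2. *For each $Q$ on $\Omega$ of mass at most $m^k$ there is a measure $Q'$ on $\Omega$, of no larger mass, such that*

$$H^2(p_{f,Q},p_{f,Q'})\lesssim N^{-2}\log n\quad\text{for all }f\in\mathcal F.$$

*It consists of at most $C_1N$ atoms, whose locations and masses are multiples of $n^{-2}$.*

PROOF. Choose $-1=z_0<\dots<z_r=L+1$, including $0$ and $L$, with $r\le C_1N$, such that each gap $(z_{i-1},z_i)$ has length at most $1/N$ and $Q$-mass $a_i\le1/N$. Obtain $Q''$ by moving the mass of each gap to its left end point.

Let $u<v$ lie in gaps $i\le j$. Both $Q(u,v]$ and $Q''(u,v]$ lie in $[b,b+a_i+a_j]$, where $b=Q[z_i,z_{j-1}]$ if $i<j$, and $b=0$ if $i=j$. With $s_{ij}=a_i+\dots+a_j$ and $0/0=0$, this gives

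$$\big(Q(u,v]^{1/2}-Q''(u,v]^{1/2}\big)^2\le2(a_i^2+a_j^2)/s_{ij}.$$

For fixed $i$,

$$\sum_{j\ge i}\frac{a_j^2}{s_{ij}}\le\sum_{j\ge i}a_j\Big(1\wedge\frac1{Ns_{ij}}\Big)\le\int_0^{m^k}\Big(1\wedge\frac1{Ns}\Big)ds\lesssim\frac{\log n}N .$$

The same holds for $\sum_{i\le j}a_i^2/s_{ij}$ with $j$ fixed. Each product of gaps has area at most $N^{-2}$, so (1) gives the assertion for $Q''$.

Now round locations and masses down to multiples of $n^{-2}$. This changes the density by $O(Nn^{-2})$ in $L^1$, and $H^2$ is at most the $L^1$ distance. ∎

Let $\mathcal S$ be the finite set of functions $p_{f',Q'}$ of the following kind. The measure $Q'$ has the form described in Lemma 2.2. The parent $f'\in\mathcal F$ is, on $[0,L+1]$, a right-continuous step function with at most $4C_1N$ jumps, whose jump points and values are multiples of $n^{-2}$. Let $\mathcal A$ consist of the sets

$$A_l=\{x\in[0,L+1]^k:\ \sqrt{\tilde p'}\le(1-2^{-l})\sqrt{p'}\},\qquad p',\tilde p'\in\mathcal S,\quad 1\le l\le\lceil\log_2n\rceil. \tag{6}$$

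Then $\log\#\mathcal A\lesssim N\log n$. Fitting on likelihood ratio sets is due to Yatracos [14]. The fact that such sets recover $H^2$ up to a logarithm, used in (7), is a form of the reverse data processing inequality of [2] and [11].

LEMMA 2.3. *Suppose that two models satisfy $|P(A)^{1/2}-\tilde P(A)^{1/2}|\le\varepsilon$ for all $A\in\mathcal A$. Then there are $f',\tilde f'\in\mathcal F$, equal if $f=\tilde f$, such that*

$$H^2(p_{f',Q},p_{\tilde f',\tilde Q})\lesssim(\varepsilon^2+N^{-2}\log n)\log n .$$

PROOF. Take $Q',\tilde Q'$ from Lemma 2.2. Cut $[0,L+1]$ at their atoms and at the translates of these atoms by $1$. Let $\bar f$ be the average of $f$ on each piece, and round it up to a multiple of $n^{-2}$ to get $f'$. Define $\tilde f'$ likewise. Then $p'=p_{f',Q'}$ and $\tilde p'=p_{\tilde f',\tilde Q'}$ belong to $\mathcal S$.

Let $A$ be one of the sets (6) for this pair, in either order. Both $1_A$ and $Q'(u,v]$ are a.e. constant on each product of pieces. Hence $P_{f,Q'}(A)=P_{\bar f,Q'}(A)$, and similarly for the second model. The square roots of the masses which two densities give to a set differ by at most their Hellinger distance. So Lemma 2.2 yields

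$$|P'(A)^{1/2}-\tilde P'(A)^{1/2}|\le\varepsilon':=\varepsilon+CN^{-1}\sqrt{\log n}.$$

By (6) this implies $4^{-l}P'(A_l)\le\varepsilon'^2$. Splitting according to the dyadic size of $1-\sqrt{\tilde p'/p'}$, we get

$$\int_{p'>\tilde p'}(\sqrt{p'}-\sqrt{\tilde p'})^2\le4\sum_l4^{-l}P'(A_l)+Cn^{-2}\lesssim\varepsilon'^2\log n. \tag{7}$$

The same holds on $\{\tilde p'>p'\}$. Finally use Lemma 2.2 with the parents $f',\tilde f'$ to return to $Q,\tilde Q$. ∎

THEOREM 2.1. *If $k\ge3$, or if $k=2$ and $L\le1$, there is a procedure not depending on $f$ such that*

$$|D(f,\boldsymbol\theta,\mathbf t)|\le Cn^{-2/3}(\log n)^3\quad\text{for all }f\in\mathcal F,\ \boldsymbol\theta\in\Omega^n.$$

*If $f$ is known, the same bound is attained for all $k\ge2$ and all $L$.*

PROOF. Let $\varepsilon^2=8n^{-1}\log(2n\,\#\mathcal A)\lesssim n^{-2/3}\log n$. Call a model acceptable if $|P(A)^{1/2}-\hat P_1(A)^{1/2}|<\varepsilon$ for all $A\in\mathcal A$. By Lemma 1.2, the true model is acceptable with probability at least $1-1/n$. On that event Lemma 2.3, with $2\varepsilon$, applies to the true and fitted models. Lemma 2.1, with the parents $f',\tilde f'$, then gives $\Lambda(Q,\hat Q)\lesssim n^{-2/3}(\log n)^3$. Apply Theorem 1.1. ∎

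## 3. A procedure for two observations with a rate $O(n^{-1/2}(\log n)^{9/2})$

Now $k=2$ and $L$ is arbitrary. There is no middle observation to exploit as in (5). We use instead the identity

$$P(\psi\otimes\psi)=\int(P_\theta\psi)^2dG(\theta), \tag{8}$$

together with the fact that a function of period one and mean zero integrates to zero over every window. The simplest consequence is the following formula, whose right side is a Schur complement in variational form (cf. Anderson and Trapp [1]).

PROPOSITION. *For every model and every $t$,*

$$G[t,\infty)=\inf\{P(\psi\otimes\psi):\ \psi\text{ bounded and Borel},\ \psi=1\text{ on }[t,\infty)\}.$$

PROOF. By (8), the infimum is at least $G[t,\infty)$. For $0<h<1$, let $g$ have period one and mean zero, equal $f$ on $[t,t+1-h)$, and be constant on $[t-h,t)$. Take $\psi=g/f$ on $(-\infty,t)$. Then $P_\theta\psi=0$ for $\theta\le t-h$, and $|P_\theta\psi|\le m$ for $t-h<\theta<t$. Thus $P(\psi\otimes\psi)\le G[t,\infty)+m^2G(t-h,t)$. Let $h\to0$. ∎

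The nearly optimal $\psi$ contains the factor $1/f$, which ranges over too large a class for uniform estimation of (8). We shall estimate its rough part from the one-dimensional marginal, leaving a factor of small logarithmic variation.

In this section put

$$\varepsilon=(n^{-1}\log n)^{1/2},\qquad N=\lceil1/\varepsilon\rceil,\qquad \eta=\varepsilon(\log n)^2 .$$

Divide $T=(-1,\lceil L\rceil+1]$ into cells $I_i=((i-1)/N,i/N]$. A *grid interval* is a union of consecutive cells. A *step function* is constant on cells and zero off $T$. Put $\pi_i=P(I_i\times\mathbb R)$ and $\hat\pi_i=\hat P_1(I_i\times\mathbb R)$. Define a step function $w$, and for grid intervals $A$ the functions $\phi_A$, by

$$w=\frac1{N(\hat\pi_i+\varepsilon^2)}\ \text{ on }I_i,\qquad \phi_A=\frac{w1_A}{\max_Aw}.$$

A model is now called acceptable if, for all cells and all grid intervals $A,B$,

$$|\sqrt{\pi_i}-\sqrt{\hat\pi_i}|<C_0\varepsilon, \tag{9}$$

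$$|(P-\hat P_2)(\phi_A\otimes\phi_B)|<C_0\varepsilon\sqrt{|A||B|}. \tag{10}$$

LEMMA 3.1. *For a suitable constant $C_0$, the true model is acceptable with probability at least $1-C/n$.*

PROOF. Lemma 1.2 gives (9). For (10), let $Q_2$ put mass $3q(\theta_j)^2/n$ at $\theta_j$ for each $j$ labelled 2. Intervals cut at most $n^2$ nonempty subsets out of $\{\theta_1,\dots,\theta_n\}$. So by Bernstein's inequality, $\sup_{u,v}|(Q_2-Q)(u,v]|\lesssim\varepsilon$ with probability at least $1-1/n$. On this event,

$$|(P_{f,Q_2}-P)(\phi_A\otimes\phi_B)|\lesssim\varepsilon|A||B|.$$

Now condition on all labels and on the observations labelled 1, which fixes $w$. Then $\hat P_2(\phi_A\otimes\phi_B)$ is a sum of independent $[0,3/n]$-valued terms, with mean $P_{f,Q_2}(\phi_A\otimes\phi_B)$ and variance at most $9m^2|A||B|/n$. With probability at least $1-n^{-3}$, it is within $C(\varepsilon\sqrt{|A||B|}+\varepsilon^2)$ of its mean. Since $\varepsilon\lesssim1/N\le\sqrt{|A||B|}$ and there are $O(n^2)$ pairs $A,B$, the lemma follows. ∎

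The next four lemmas are deterministic. For a model, put $f_i=N\int_{I_i}f$, and let $b$ be the step function equal to $N\pi_i/f_i+N\varepsilon^2$ on $I_i$.

LEMMA 3.2. *For an acceptable model, $bw\asymp1$ on $T$, and $\log b$ has total variation $O(\log n)$ on $T$. Moreover, every step function $g$ satisfies*

$$\int\Big(P_\theta(gbw)-q(\theta)\int_\theta^{\theta+1}g\Big)^2dG(\theta)\lesssim\varepsilon\|g\|_1^2+\varepsilon^2\|g\|_\infty^2. \tag{11}$$

PROOF. By (9), $\hat\pi_i+\varepsilon^2\asymp\pi_i+\varepsilon^2$, so $bw\asymp1$.

The number $N\pi_i/f_i$ is the $f$-weighted average over $I_i$ of $S(x)=\int_{(x-1,x]}q\,dG$. For an integer $l$ and $x\in(l,l+1]$, splitting this integral at $l$ writes $S$ as the sum of a nonincreasing and a nondecreasing function. So on $(l,l+1]$ we have $b=b_1+b_2$, with $b_1,b_2$ monotone and with values in $[\varepsilon/2,C]$. The variation of $\log(b_1+b_2)$ is at most the sum of the variations of $\log b_1$ and $\log b_2$, which is $O(\log n)$. The jumps of $\log b$ at integers are also $O(\log n)$.

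For (11), write $f_ibw=1+e_i$ on $I_i$. By (9),

$$|e_i|\le\frac{|\pi_i-\hat\pi_i|+\varepsilon^2}{\hat\pi_i+\varepsilon^2}\lesssim\frac{\varepsilon}{\sqrt{\pi_i+\varepsilon^2}},$$

so $e_i^2\pi_i\lesssim\varepsilon^2$. Let $g_i$ be the value of $g$ on $I_i$, and put $\omega_i=P_\theta(I_i)/f_i$. Then $P_\theta(gbw)=\sum g_i(1+e_i)\omega_i$.

We have $0\le\omega_i\le q(\theta)/N$, with equality on the right for cells inside the window. At most two cells are cut by the ends of the window. Hence $\sum g_i\omega_i$ differs from $q(\theta)\int_\theta^{\theta+1}g$ by $O(\|g\|_\infty/N)$. Also, by the Schwarz inequality,

$$\Big(\sum g_ie_i\omega_i\Big)^2\le m\|g\|_1\sum|g_i|e_i^2\omega_i .$$

Since $\int\omega_i\,dG\le m\pi_i$, the $G$-integral of the right side is $O(N\varepsilon^2\|g\|_1^2)$. This proves (11). ∎

In Lemmas 3.3–3.5, $(f,Q)$ and $(\tilde f,\tilde Q)$ are two acceptable models, and $\mu=Q+\tilde Q$.

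LEMMA 3.3. *Let $A,B$ be grid intervals of length at most $h$. Let $a$ be a step function, positive on $A$, such that on $A$ we have $aw\lesssim1$ and $\log a$ has variation $O(\log n)$. Let $a'$ satisfy the same conditions on $B$. Then*

$$|(P-\tilde P)(aw1_A\otimes a'w1_B)|\lesssim\eta h .$$

PROOF. Going from left to right, split $A$ into $O(\log n)$ grid intervals $A'$, on each of which $\log a$ has variation at most one. Summation by parts gives $a1_{A'}=\sum_lc_l1_{A_l}$, with grid intervals $A_l\subset A'$ and $\sum|c_l|\le2\max_{A'}a$. Since $a$ changes by a bounded factor on $A'$, we also have $\max_{A'}a\cdot\max_{A'}w\lesssim1$.

Thus $aw1_A$ is a linear combination of functions $\phi_{A_l}$ with $A_l\subset A$, whose coefficients have absolute sum $O(\log n)$. Decompose $a'w1_B$ in the same way, and apply (10) to both models. ∎

LEMMA 3.4. *Let $v\in[0,L+1]$, and let $h$ be a positive multiple of $1/N$. There are numbers $\kappa,\tilde\kappa\asymp1$ such that, for all $t\in[v-1,v]$,*

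$$|\kappa Q(t,v]-\tilde\kappa\tilde Q(t,v]|\lesssim\frac\eta h+\mu(t,(t+2h)\wedge v]+\mu((v-2h)\vee t,v]. \tag{12}$$

PROOF. If $v-t<4h$, the two intervals on the right cover $(t,v]$, and (12) holds for any $\kappa,\tilde\kappa\asymp1$. So assume $h\le1/4$ and $v-t\ge4h$.

Let $z$ be the largest multiple of $1/N$ not exceeding $v$, and put

$$I=(z-h,z],\qquad\phi=h^{-1}bw1_I,\qquad\kappa=\Big(\int\phi f\Big)^2,\qquad\tilde\kappa=\Big(\int\phi\tilde f\Big)^2 .$$

These do not depend on $t$, and $\kappa,\tilde\kappa\asymp1$ by Lemma 3.2. Let $J=(s-h,s]$, where $s-h$ is the smallest multiple of $1/N$ which is at least $t$. Then

$$z-1\le t\le s-h,\qquad s\le t+2h\le v-2h\le z-h. \tag{13}$$

With the same $\phi$ for both models, define

$$V=\int_{\theta>s}(P_\theta\phi)^2dG,\qquad\tilde V=\int_{\theta>s}(\tilde P_\theta\phi)^2d\tilde G .$$

The window contains $I$ when $s<\theta\le z-h$, and misses $I$ when $\theta>z$. Since $dQ=q^2dG$,

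$$|V-\kappa Q(t,v]|\le\kappa\{Q(t,s]+Q(z-h,v]\},$$

and similarly for $\tilde V$. In view of (13), it remains to prove

$$|V-\tilde V|\lesssim\eta/h+\mu(J). \tag{14}$$

Put $\gamma=h^{-1}\int_Ib/\tilde b\asymp1$, and define on $T$

$$g=h^{-1}\{(b/\tilde b)1_I-\gamma1_J\},\qquad g^*(x)=\sum_{r\ge0}g(x+r),\qquad\psi=g^*\tilde bw .$$

The function $g$ has integral zero and is supported in $(s-h,z]$. By (13), $\psi=\phi$ on $(s,\infty)$. So (8) gives

$$V\le P(\psi\otimes\psi).$$

On $T\cap(-\infty,s-h+1]$, the function $g^*$ agrees with the periodic function $\sum_{r\in\mathbb Z}g(\cdot+r)$. Hence $\int_\theta^{\theta+1}g^*=0$ for all $\theta\in\Omega$ with $\theta\le s-h$. Also $\|g^*\|_1\lesssim1$ and $\|g^*\|_\infty\lesssim1/h$. By (11) for the second model, these $\theta$ contribute $O(\varepsilon+\varepsilon^2/h^2)=O(\varepsilon/h)$ to $\tilde P(\psi\otimes\psi)$. For $\theta\in J$ we have $|\tilde P_\theta\psi|\lesssim1$. Therefore

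$$\tilde P(\psi\otimes\psi)\le\tilde V+C\tilde Q(J)+C\varepsilon/h .$$

Finally, $h\psi$ is a sum of boundedly many terms $\pm aw1_A$. For $A=(I-r)\cap T$ we have $a(x)=\tilde b(x)b(x+r)/\tilde b(x+r)$, and for $A=(J-r)\cap T$ we have $a=\gamma\tilde b$. By Lemma 3.2 these satisfy the hypotheses of Lemma 3.3, so

$$|(P-\tilde P)(\psi\otimes\psi)|\lesssim\eta/h .$$

The last three displays give the required bound for $V-\tilde V$. For $\tilde V-V$, keep $\phi$, replace $\tilde b$ by $b$ in the definitions of $\gamma,g,\psi$, and exchange the roles of $P$ and $\tilde P$. This proves (14). ∎

LEMMA 3.5. $\Lambda(Q,\tilde Q)\lesssim\eta(\log n)^2$.

PROOF. The region $K<\eta$ contributes $O(\eta)$. Where $K\ge\eta$, put

$$M_1=\sup_{0<a\le v-u}\frac{\mu(v-a,v]}{aK},\qquad M_2=\sup_{0<a\le v-u}\frac{\mu(u,u+a]}{aK},\qquad M=M_1+M_2\ge1 .$$

Apply Lemma 1.1 to the first identity in (2), with $z=\kappa Q(u,v]$ and $z'=\tilde\kappa\tilde Q(u,v]$. Use (12) at $t=u$, and also integrate it over $t\in(u,v)$. Since $\int_u^v\mu(t,(t+2h)\wedge v]\,dt\le2hK$, we obtain

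$$|\delta_Q-\delta_{\tilde Q}|\lesssim\frac{\eta}{hK}+hM$$

for every positive multiple $h$ of $1/N$.

If $\eta M\le K$, then $h_0=(\eta/(KM))^{1/2}\ge\eta/K\gtrsim1/N$. We may therefore take $h\asymp h_0$, which gives $K(\delta_Q-\delta_{\tilde Q})^2\lesssim\eta M$. If $\eta M>K$, this inequality is trivial. In both cases,

$$K(\delta_Q-\delta_{\tilde Q})^2\lesssim1\wedge\eta M. \tag{15}$$

For fixed $u$, let $\nu$ be the Stieltjes measure of $v\mapsto\log(\mu(u,v]+\eta)$ on $(u,u+1]$. Its mass is $O(\log n)$. When $K\ge\eta$ and $0<a\le v-u$,

$$\nu(v-a,v]=-\log\Big(1-\frac{\mu(v-a,v]}{K+\eta}\Big)\ge\frac{\mu(v-a,v]}{2K}.$$

The Hardy–Littlewood inequality states that $|\{v:\sup_aa^{-1}\nu[v-a,v+a]>y\}|\le C\nu(\mathbb R)/y$. It gives $|\{v:K\ge\eta,\ M_1>y\}|\lesssim y^{-1}\log n$. The same argument with $v$ fixed applies to $M_2$. Hence the integral of (15) over $\{K\ge\eta\}$ is at most

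$$C\eta+C\eta\int_1^{1/\eta}y^{-1}\log n\,dy\lesssim\eta(\log n)^2 .$$

This proves the lemma. ∎

Lemma 3.1, Lemma 3.5 and Theorem 1.1 together give the result of this section.

THEOREM 3.1. *Let $k=2$. For every $L$, the procedure defined by (9) and (10), which does not depend on $f$, satisfies*

$$|D(f,\boldsymbol\theta,\mathbf t)|\le Cn^{-1/2}(\log n)^{9/2}\quad\text{for all }f\in\mathcal F,\ \boldsymbol\theta\in\Omega^n .$$

## 4. Lower bounds of the modified regret

We pass to the empirical Bayes problem as in Polyanskiy and Wu [12], and use the methods of Le Cam and Assouad (see [13], Chapter 2). Fix a procedure $\mathbf t$. For a model $(f,Q)$ and $B\subset\mathbb R^k$, let $X_1,\dots,X_n$ be i.i.d. with law $P_{f,Q}$, and put

$$\mathcal R(f,Q;B)=n^{-1}\sum_j\mathrm E\big[(t_j-\delta_Q(X_j))^21_B(X_j)\big].$$

LEMMA 4.1. *For every model, $\sup_{\boldsymbol\theta}D(f,\boldsymbol\theta,\mathbf t)\ge\mathcal R(f,Q;\mathbb R^k)$. If two models satisfy $H^2(p,\tilde p)\le1/n$, then*

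$$\mathcal R(f,Q;B)+\mathcal R(\tilde f,\tilde Q;B)\ge\frac1{16}\int_B(\delta_Q-\delta_{\tilde Q})^2(p\wedge\tilde p)\,dx .$$

PROOF. Draw the $\theta_j$ independently from $G$. Then $\mathrm ER_f(G_n)\le R_f(G)$ by concavity, and $\delta_Q(X_j)$ is the conditional mean of $\theta_j$ given all the data. This proves the first assertion.

For the second, the two laws of $(X_i)_{i\ne j}$ have Hellinger affinity $(1-H^2/2)^{n-1}\ge1/2$. By the Schwarz inequality, the minimum of their densities has integral at least half the squared affinity, hence at least $1/8$. Combine this with $(t-\delta)^2+(t-\tilde\delta)^2\ge(\delta-\tilde\delta)^2/2$. ∎

THEOREM 4.1. *If $k=1$, then $\mathcal D_n\ge c$ for all $n$. This remains true when the parent is known to be one of two suitable $C^\infty$ functions.*

PROOF. Let $a=L\wedge\frac12$, and let $f$ be a constant $f_0\in(1/m,1)$. Take a small nonzero $C^\infty$ function $\chi\ge0$ with compact support in $(0,a)$. On $[0,a]$ put

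$$dQ=(af_0)^{-1}d\theta,\qquad d\tilde Q=(af_0)^{-1}(1+\chi')\,d\theta .$$

Let $\tilde f(x)=f_0Q(x-1,x]/\tilde Q(x-1,x]$ on $(0,a+1)$, and $\tilde f=f_0$ elsewhere. This function equals $f_0$ off the supports of $\chi$ and $\chi(\cdot-1)$. It is $C^\infty$, and lies in $\mathcal F$ when $\chi$ is small enough.

By construction $p_{\tilde f,\tilde Q}=p_{f,Q}$. On $B=(a,1)$ this density equals one, while the Bayes estimates are $a/2$ and $a/2-a^{-1}\int\chi$. Apply Lemma 4.1. ∎

In the next construction, two light atoms lie between two heavy ones. The ratio of the light masses affects the law of the data only where a heavy atom dominates.

THEOREM 4.2. *If $k=2$ and $L>1$, then $\mathcal D_n\ge cn^{-1/2}$. This remains true when the parent is known to be one of two fixed monotone functions.*

PROOF. Let $a=(L-1)\wedge\frac12$, and let $A_1,\dots,A_5$ be the consecutive intervals with end points $0,\ a,\ 1,\ 1+a,\ 2,\ 2+a$. Put $s_0=(m-1)/(m+1)$. For $s=\pm s_0$, let $f_s/(1-s_0)$ take the values

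$$(1+s)^{-1},\quad1,\quad(1-s)^{-1}\qquad\text{on}\qquad(-\infty,1),\quad[1,1+a),\quad[1+a,\infty).$$

Then $f_s$ is monotone and belongs to $\mathcal F$. For $0<\tau\le1$, let $Q_s/\gamma$ have the masses

$$(1+s)^2,\quad\tau(1+s),\quad\tau(1-s),\quad(1-s)^2\qquad\text{at}\qquad0,\quad a,\quad1,\quad1+a,$$

where $\gamma$ is chosen so that $(f_s,Q_s)$ is a model. The window of the $i$th atom is $A_i\cup A_{i+1}$. So the density on $A_i\times A_j$ is $\gamma(1-s_0)^2$ times the $(i,j)$ entry of

$$\begin{pmatrix}1&1&0&0&0\\1&1+\frac{\tau}{1+s}&\tau&0&0\\0&\tau&2\tau&\tau&0\\0&0&\tau&1+\frac{\tau}{1-s}&1\\0&0&0&1&1\end{pmatrix}.$$

Since $|A_2|=|A_4|$, the constant $\gamma\asymp1$ is the same for both signs of $s$. The two entries which depend on $s$ are at least one and change by $O(\tau)$. Thus $H^2\lesssim\tau^2$, and $H^2\le1/n$ for $\tau=cn^{-1/2}$.

On $B=A_3\times A_3$ the common density is of order $\tau$. There the Bayes estimates $\{a(1+s)+1-s\}/2$ for the two signs differ by $s_0(1-a)$. Lemma 4.1 gives $\mathcal D_n\gtrsim\tau$. ∎

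THEOREM 4.3. *If $k\ge2$, then $\mathcal D_n\ge\mathcal D_n(f)\ge c(n\log n)^{-2/3}$ for every $f\in\mathcal F$.*

PROOF. Let $a=L\wedge\frac12$, and divide $[a/4,3a/4]$ into $r$ intervals $J_i$ of length $h$. Choose $\beta_i$, supported in $J_i$ and constant on each third of it, with

$$\|\beta_i\|_\infty=\tfrac12,\qquad\int\beta_i=\int\beta_iq^{-k}=0 .$$

This is possible because there are two linear conditions on three values. The primitive $\chi_i$ of $\beta_i$ is supported in $J_i$, and satisfies $|\chi_i|\le h$ and $\int\chi_i^2\gtrsim h^3$. For $\sigma\in\{-1,1\}^r$ put

$$dQ_\sigma=\gamma\Big(1+\sum_i\sigma_i\beta_i\Big)d\theta\ \text{ on }[0,a],\qquad\gamma^{-1}=\int_0^aq^{-k}.$$

Each $(f,Q_\sigma)$ is a model.

Let $\sigma,\sigma'$ differ only in coordinate $i$. Then $Q_\sigma(u,v]=Q_{\sigma'}(u,v]$ unless $u$ or $v$ lies in $J_i$. In that case both are of order $v-u$, and they differ by $O(h\wedge(v-u))$. By (1),

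$$H^2\lesssim h\int_0^1\frac{(h\wedge l)^2}{l}\,dl\lesssim h^3\log(1/h).$$

We can therefore choose $h\asymp(n\log n)^{-1/3}$ so that $H^2\le1/n$.

The sets $B_i=\{x:-\frac14<u<0,\ v\in J_i\}$ are disjoint. On $B_i$, both densities and the factor in (1) are bounded below, and by (2),

$$v-\delta_{Q_\sigma}=\int_0^vQ_\sigma[0,t]\,dt\Big/Q_\sigma[0,v].$$

Numerator and denominator are of order one. Passing to $\sigma'$ changes the numerator by $O(h^2)$ and the denominator by $2\gamma|\chi_i(v)|$. Hence the two Bayes estimates differ by at least $c|\chi_i(v)|-Ch^2$, and Lemma 4.1 gives

$$\mathcal R(f,Q_\sigma;B_i)+\mathcal R(f,Q_{\sigma'};B_i)\gtrsim h^3 .$$

Summing over $i$ and averaging over $\sigma$ gives $\mathcal D_n(f)\gtrsim rh^3\asymp h^2$. ∎

*Remark 1.* We have not determined the exact powers of the logarithms. Also, the parents in Theorem 4.2 have jumps. If the unknown parent is restricted by the Lipschitz condition of [10], with a fixed positive constant, the first and third lines of the table persist, with constants depending on it. For $k=2$ and $L>1$, our results then only place the exponent between $1/2$ and $2/3$.

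*Remark 2.* On $\Omega=\mathbb R$, two observations can fail to identify the Bayes rule even for a normal parent with unknown mean. For $s=\pm1$ take $f_s(x)=\exp\{-(x+s/2)^2/2\}$ and $dQ_s=\gamma e^{s(\theta+1/2)}d\theta$. For both signs,

$$p_{f_s,Q_s}(x_1,x_2)=2\gamma e^{-1/4}e^{-(x_1^2+x_2^2)/2}\sinh\frac{(1-|x_1-x_2|)^+}{2},$$

which is a probability density for a suitable $\gamma$. The posterior densities on $(u,v]$ are proportional to $e^{\theta}$ and $e^{-\theta}$, so the two Bayes estimates differ almost surely.
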